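\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\bf\LARGE On the Identifiability of Smooth Transition\\[2mm]
GARCH Models: A Short Proof}

\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Noh and Lee showed that a smooth transition GARCH model of any order
is identifiable whenever its transition term is present, with no
common root condition. We give a short proof of this theorem, based on
changing the sign of a single observation. The argument also yields
their partial identification theorem, identifies the delay, and extends
to innovations with at least twelve support points.
\end{abstract}

\noindent{\bf Abbreviated title}: Identifiability of smooth transition
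GARCH models

\section{Introduction}\label{intro}

A volatility parameter can be estimated consistently only if the
conditional variances determine it. Writing $\theta^\circ$ for the true
parameter and $\sigma_t^2(\theta)$ for the variance computed from past
observations with a candidate $\theta$, one has to show that
\begin{align}\label{ID}
  \sigma_t^2(\theta)=\sigma_t^2(\theta^\circ)\ \text{a.s.}
  \quad\Longrightarrow\quad \theta=\theta^\circ .
\end{align}
For generalized autoregressive conditional heteroscedasticity (GARCH)
models, this is proved under the condition that two lag polynomials
have no common root; see \cite{BHK} and \cite{FZ}, and \cite{SM} for
asymmetric models. \cite{DRS} give necessary and sufficient conditions
for a wide class of observation-driven models.

The smooth transition GARCH (STGARCH) model of \cite{GR} behaves
differently. After the work of \cite{MV} and \cite{MS} on first-order
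volatility equations, \citet[Theorem~1]{NL} established (\ref{ID}) for
all orders with no common root condition. We take this as the main
theorem of their paper, which also treats Poisson and smooth transition
autoregressions. Theirs is the only earlier proof for general orders
that we know of. It is written out for delay one and expands a ratio of
lag polynomials in an infinite series. The coefficients are then shown
to vanish by an induction that removes one innovation at a time and
carries five families of auxiliary random variables. A comparison of
exponential rates, in two cases, identifies the smoothness parameter.

Here we multiply by the lag polynomials instead of dividing. This gives
one identity in finitely many real variables, and a change of sign in
one variable isolates any chosen lag coefficient. The series expansion,
the induction on its coefficients, the auxiliary variables and the rate
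comparison all become unnecessary. The proof uses no lemma or outside
theorem and treats all orders and delays at once.

Section~\ref{examples} explains the idea and its sources.
Section~\ref{results} states the theorem and its extensions, and the
Appendix contains the proofs.

\section{Examples and motivation}\label{examples}

Let $B$ be the backshift operator. If one process satisfies both
$\beta(B)\sigma_t^2=c_t$ and $\beta^\circ(B)\sigma_t^2=c_t^\circ$ for
polynomials $\beta$ and $\beta^\circ$, then
\begin{align}\label{cross}
  \beta^\circ(B)c_t=\beta(B)c_t^\circ .
\end{align}
This elimination of $\sigma_t^2$ is familiar from linear time series.
In the ordinary GARCH model, $c_t=\omega+\alpha(B)X_t^2$, and
(\ref{cross}) leads to
$\beta^\circ(z)\alpha(z)=\beta(z)\alpha^\circ(z)$. Each observation
enters $c_t$ at several lags, so the relation determines only the ratio
$\alpha/\beta$. This is why common roots have to be excluded.

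Now take an STGARCH model with $\beta(z)=1-\beta_1z$ and
$c_t=c(X_{t-1},X_{t-2})$, where
\[
  c(x_1,x_2)=\omega+\alpha_{11}x_1^2+\alpha_{12}x_2^2+V(x_1,x_2),\qquad
  V(x_1,x_2)=(\alpha_{21}x_1^2+\alpha_{22}x_2^2)F(x_1,\gamma),
\]
and $F(\cdot,\gamma)$ is continuous and odd. When the observations have
full support, (\ref{cross}) reads
\[
  c(x_1,x_2)-\beta_1^\circ c(x_2,x_3)
  =c^\circ(x_1,x_2)-\beta_1c^\circ(x_2,x_3),\qquad x\in\R^3 .
\]
The size of $x_2$ affects both terms on each side, but its sign affects
only the second. Changing the sign of $x_2$ and subtracting therefore
gives $\beta_1^\circ V=\beta_1V^\circ$. Doing the same with $x_1$ gives
$V=V^\circ$. Hence $\beta_1=\beta_1^\circ$ unless $V^\circ$ vanishes
identically. The general case is no harder.

The closest precursor of this step is Remark~2 of \cite{NL}, which they
credit to a referee. It observes, in an example, that multiplying the
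volatility equation by $1-\beta B$ puts the transition function at a
lag that the model does not allow. The change of sign turns that
observation into a proof. Two further ingredients are borrowed. Passing
from an almost sure equality to an identity on the support is the
method of \cite{CT}, \cite{MS} and \cite{NL}, and the last of these
also reads off quadratic coefficients from a limit at infinity.

\section{Identifiability in smooth transition GARCH models}\label{results}

\subsection{Innovations with full support}

Fix integers $p\ge0$ and $1\le d\le q$, and let
\[
  F(y,\gamma)=\frac{1}{1+e^{\gamma y}}-\frac12
  =-\frac12\tanh\frac{\gamma y}{2}.
\]
The parameter space $\Theta$ consists of the vectors
$\theta=(\gamma,\omega,(\alpha_{1i})_{i=1}^q,(\alpha_{2i})_{i=1}^q,
(\beta_j)_{j=1}^p)$ with
\[
  \gamma\ge0,\qquad \omega>0,\qquad |\alpha_{2i}|\le2\alpha_{1i},\qquad
  \beta_j\ge0,\qquad \sum_{j=1}^p\beta_j<1 .
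\]
For $\theta\in\Theta$ and $x\in\R^q$, put
\[
  U(x)=\omega+\sum_{i=1}^q\alpha_{1i}x_i^2,\qquad
  Q(x)=\sum_{i=1}^q\alpha_{2i}x_i^2,\qquad
  V(x)=Q(x)F(x_d,\gamma).
\]
Write $c_t=(U+V)(X_{t-1},\ldots,X_{t-q})$ and
$\beta(z)=1-\sum_{j=1}^p\beta_jz^j$, and set $\beta_0=-1$. A
superscript $\circ$ marks the same objects at the true parameter
$\theta^\circ\in\Theta$. The STGARCH($p,q,d$) model is
\begin{align}\label{model}
  X_t=\sigma_t\eta_t,\qquad
  \sigma_t^2=c_t^\circ+\sum_{j=1}^p\beta_j^\circ\sigma_{t-j}^2,
  \qquad t\in\mathbb{Z},
\end{align}
where the $\eta_t$ are iid with mean zero and variance one.

Let $\mathcal{F}_t$ be the $\sigma$-field of $\{X_s:s\le t\}$. A
stationary solution is understood in the usual nonanticipative sense,
on which the proof of Noh and Lee also relies: $\{(X_t,\sigma_t)\}$ is
strictly stationary, $\sigma_t>0$ is $\mathcal{F}_{t-1}$-measurable,
and $\eta_t$ is independent of $\mathcal{F}_{t-1}$. The fitted variance
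is $\sigma_t^2(\theta)=\beta(B)^{-1}c_t$. This series has nonnegative
terms, and its sum satisfies
$\sigma_t^2(\theta)=c_t+\sum_{j=1}^p\beta_j\sigma_{t-j}^2(\theta)$.

\begin{theorem}[Noh and Lee, Theorem 1]\label{main}
Consider a stationary solution of (\ref{model}) for which
\begin{itemize}
  \item[(a)] $\gamma^\circ>0$, and
  $\alpha_{21}^\circ,\ldots,\alpha_{2q}^\circ$ are not all zero;
  \item[(b)] the law of $\eta_1$ has support $\R$.
\end{itemize}
The only $\theta\in\Theta$ such that $\sigma_t^2(\theta)=\sigma_t^2$
a.s.\ for some $t$ is $\theta^\circ$.
\end{theorem}

Without (a) the model is an ordinary GARCH model, and a common root
condition comes back. This case follows from the identities used for
Theorem~\ref{main}. Write $\alpha_1(z)=\sum_{i=1}^q\alpha_{1i}z^i$.

\begin{theorem}[Noh and Lee, Theorem 2]\label{partial}
Consider a stationary solution of (\ref{model}) for which (a) fails,
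(b) holds, and
\begin{itemize}
  \item[(c)] $\alpha_1^\circ(z)$ is a nonzero polynomial sharing no
  root with $\beta^\circ(z)$, and
  $(\alpha_{1q}^\circ,\beta_p^\circ)\ne(0,0)$.
\end{itemize}
Let $\theta\in\Theta$ satisfy $\sigma_t^2(\theta)=\sigma_t^2$ a.s.\ for
some $t$. Then $\omega=\omega^\circ$,
$\alpha_1(\cdot)=\alpha_1^\circ(\cdot)$ and
$\beta(\cdot)=\beta^\circ(\cdot)$. Moreover, $\gamma=0$ or
$\alpha_{21}=\cdots=\alpha_{2q}=0$.
\end{theorem}

\subsection{Innovations with smaller support}

\citet[Remark~3]{NL} point out that the support in (b) can be replaced
by a smaller set such as $\mathbb{Z}$. Their limits are taken along the
support, which must then be unbounded. In our proof the only limit is
taken after the randomness has been removed, and bounded or even finite
supports can be allowed.

\begin{theorem}\label{finite}
Theorems~\ref{main} and~\ref{partial} remain true when (b) is replaced
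by the condition that the support of $\eta_1$ has at least twelve
points.
\end{theorem}

\begin{remark}
We do not claim that twelve is the smallest possible number, but some
condition is needed. If $\eta_t=\pm1$, then $X_t^2=\sigma_t^2$, so
$\alpha_{11}^\circ$ and $\beta_1^\circ$ enter (\ref{model}) only
through their sum.
\end{remark}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\noindent\textbf{Proof of Theorem~\ref{main}.}
By stationarity, $\sigma_t^2(\theta)=\sigma_t^2$ a.s.\ for every $t$.
Thus $\beta(B)\sigma_t^2=c_t$ and $\beta^\circ(B)\sigma_t^2=c_t^\circ$,
and so $\beta^\circ(B)c_t=\beta(B)c_t^\circ$ a.s. Both sides are
continuous functions of $(X_{t-1},\ldots,X_{t-p-q})$, and this vector
has full support. Indeed, given $\mathcal{F}_{s-1}$, the variable
$X_s=\sigma_s\eta_s$ falls in any nonempty open interval with positive
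probability by (b), so successive conditioning gives positive
probability to every nonempty open box. Therefore, for all
$x\in\R^{p+q}$,
\begin{align}\label{identity}
  \sum_{j=0}^p\beta_j^\circ\,(U+V)(x_{j+1},\ldots,x_{j+q})
  =\sum_{j=0}^p\beta_j\,(U^\circ+V^\circ)(x_{j+1},\ldots,x_{j+q}).
\end{align}

Fix $k\in\{0,\ldots,p\}$ and replace $x_{k+d}$ by $-x_{k+d}$. No square
changes, and $x_{k+d}$ is the argument of the odd function $F$ only in
the terms with $j=k$, where $V$ and $V^\circ$ change sign. Subtracting
the resulting identity from (\ref{identity}) leaves
\begin{align}\label{flip}
  \beta_k^\circ V=\beta_kV^\circ\quad\text{on }\R^q,
  \qquad k=0,\ldots,p .
\end{align}
Since $\beta_0=\beta_0^\circ=-1$, we have $V=V^\circ$. By (a), there is
$v\in\R^q$ with $v_d=1$ and $Q^\circ(v)\ne0$, and then
$V(v)=V^\circ(v)\ne0$. Evaluating (\ref{flip}) at $v$ gives
$\beta_k=\beta_k^\circ$ for all $k$. Hence
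$c_t=\beta(B)\sigma_t^2=c_t^\circ$ a.s., and full support gives
$U=U^\circ$. That is, $\omega=\omega^\circ$ and
$\alpha_{1i}=\alpha_{1i}^\circ$ for all $i$.

Finally, $V(v)\ne0$ forces $\gamma>0$, so whenever $x_d>0$,
\[
  Q(x)=-2\lim_{s\to\infty}s^{-2}V(sx)
      =-2\lim_{s\to\infty}s^{-2}V^\circ(sx)=Q^\circ(x).
\]
Thus $\alpha_{2i}=\alpha_{2i}^\circ$ for all $i$. Cancelling
$Q^\circ(v)$ from $V(v)=V^\circ(v)$ leaves
$F(1,\gamma)=F(1,\gamma^\circ)$, and so $\gamma=\gamma^\circ$.
\hfill$\square$

\begin{remark}
The delay need not be known in advance. Suppose that the fitted model
uses a delay $d'\in\{1,\ldots,q\}$, so that
$V(x)=Q(x)F(x_{d'},\gamma)$. Identity (\ref{identity}) holds as before.
If $d'>d$, changing the sign of $x_d$ gives $V^\circ\equiv0$. If
$d'<d$, changing the sign of $x_{d'}$ gives $V\equiv0$, and changing
that of $x_d$ then gives $V^\circ\equiv0$. Both contradict (a), so
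$d'=d$.
\end{remark}

\noindent\textbf{Proof of Theorem~\ref{partial}.}
Condition (a) played no part in (\ref{identity}) and (\ref{flip}). Now
$V^\circ\equiv0$, so (\ref{flip}) with $k=0$ gives $V\equiv0$. This
means that $\gamma=0$ or that all $\alpha_{2i}$ vanish. Comparing the
constant terms and the coefficients of each $x_m^2$ in
(\ref{identity}), we find
\[
  \beta^\circ(1)\,\omega=\beta(1)\,\omega^\circ,\qquad
  \beta^\circ(z)\alpha_1(z)=\beta(z)\alpha_1^\circ(z).
\]
The rest is the standard GARCH argument. By coprimeness,
$\beta=R\beta^\circ$ and $\alpha_1=R\alpha_1^\circ$ for a polynomial
$R$ with $R(0)=1$. By (c), $\deg\beta^\circ=p$ or
$\deg\alpha_1^\circ=q$, whereas $\deg\beta\le p$ and
$\deg\alpha_1\le q$. Hence $R\equiv1$. As $\beta^\circ(1)>0$, we also
get $\omega=\omega^\circ$.
\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{finite}.}
Condition (b) served only to deduce $H\equiv0$ from
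$H(X_{t-1},\ldots,X_{t-n})=0$ a.s., where $H$ is either $U-U^\circ$ or
the difference of the two sides of (\ref{identity}). As a function of
any one coordinate $y$, with the others fixed, such an $H$ has the form
\[
  P_0(y)+P_1(y)F(y,\gamma)+P_2(y)F(y,\gamma^\circ)
\]
with polynomials $P_i$ of degree at most two. After multiplication by
$(1+e^{\gamma y})(1+e^{\gamma^\circ y})$, it is covered by
Lemma~\ref{zeros} below, with $r=4$ and exponents
$0,\gamma,\gamma^\circ,\gamma+\gamma^\circ$. It therefore vanishes
identically if it has twelve distinct zeros.

By independence and Fubini's theorem, with probability one the
continuous function
$u\mapsto H(\sigma_{t-1}u,X_{t-2},\ldots,X_{t-n})$ vanishes almost
everywhere for the law of $\eta_1$. It then vanishes on the support of
that law, and hence on $\R$. So for each fixed $x_1\in\R$ we have
$H(x_1,X_{t-2},\ldots,X_{t-n})=0$ a.s. Treating
$X_{t-2},\ldots,X_{t-n}$ in turn in the same way gives
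$H(x_1,\ldots,x_n)=0$ for all $x\in\R^n$.
\hfill$\square$

\bigskip
The following bound is classical; see \citet[Part~V]{PS}. It is needed
only for Theorem~\ref{finite}.

\begin{lemma}\label{zeros}
Let $h(y)=\sum_{k=1}^rP_k(y)e^{\lambda_ky}$, where the $\lambda_k$ are
real numbers, not necessarily distinct, and the $P_k$ are real
polynomials of degree at most two. If $h$ has $3r$ distinct real zeros,
then $h\equiv0$.
\end{lemma}

\noindent\textbf{Proof.}
The case $r=1$ is clear. For $r>1$, put $g(y)=e^{-\lambda_ry}h(y)$. Then
$g'''$ is a sum of the same kind with $r-1$ terms, and by Rolle's
theorem it has $3r-3$ distinct zeros. By induction $g'''\equiv0$. So
$g$ is a polynomial of degree at most two with more than two zeros, and
$g\equiv0$.
\hfill$\square$

\end{document}
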